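# Spurious bands and a sharp smoothing threshold for the structured sparse support vector machine with Gaussian features

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The structured sparse support vector machine (SVM) of Fang, Wang, Zhang and Zhang combines a SCAD or MCP penalty, with parameters $(\lambda_1,a)$, and a second-difference penalty of weight $\lambda_2$. Their theorem places the oracle estimator among the local minimizers. We determine when it is the only one. We consider the Huberized hinge loss with $\delta=2$ and no intercept, Gaussian features with any well-conditioned covariance, and a Bayes error bounded away from zero. We assume that $\log p$ exceeds every power of $\log n$, and we impose the rate conditions of the local theory. The answer changes at
$$\lambda_2=\frac{\log p}{16a^2n\lambda_1^2\log\log p},$$
and the constant is exact. Above this value, with probability tending to one, the oracle estimator is the only stationary point in $\mathbb R^p$. Below it, there are at least $\exp(cn\log\log p)$ strict local minimizers that classify at chance level. Each of these is supported on long bands of consecutive irrelevant features.

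**KEYWORDS** Ordered features; support vector machine; spline penalty; spurious local minimizer; phase transition

## 1. Introduction

Sparse linear classifiers are often fitted by minimizing a non-convex criterion, so their reliability depends on which local minimizers the criterion has. Suppose that we observe $n$ independent pairs $(x_i,y_i)\in\mathbb R^p\times\{-1,1\}$, and that the $p$ features have a natural order, as in a mass spectrum. The structured sparse SVM of Fang et al. [4] minimizes
$$Q_n(\beta)=\frac1n\sum_{i=1}^n\ell(y_ix_i^\top\beta)+\sum_{j=1}^pp_{\lambda_1}(|\beta_j|)+\lambda_2\|D\beta\|^2. \tag{1}$$
Here $\ell$ is the Huberized hinge loss, $p_{\lambda_1}$ is the SCAD penalty [2] or the MCP [15], and $D$ is the $(p-2)\times p$ second-difference matrix. The last term comes from the spline-lasso [6]. Theorem 2.1 of [4] states that the oracle estimator is a local minimizer of (1) with probability tending to one, even for exponentially many features. It leaves open what the other local minimizers are.

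Earlier work strengthens such local statements in several ways. Local linear approximation reaches the oracle estimator from a good starting point [3,17]. Uniqueness can be proved among sufficiently sparse local solutions [16]. For least squares with the MCP and a ridge or Laplacian term, oracle properties are known under convexity or sparse eigenvalue conditions [8,9]. The closest results are those of Loh and Wainwright [10,11]. They control all stationary points, after adding a constraint $\|\beta\|_1\le R$ and assuming that the curvature of the loss outweighs the concavity of the penalty.

These results do not describe the unconstrained criterion (1). The spline term gives no useful bound on $\|\beta\|$ by itself. The matrix $D^\top D$ is singular, and a plateau of any length is charged only at its two ends.

This article shows how far the theorem of [4] can be improved for Gaussian features, under the conditions in Appendix 1. First, we prove that a vanishing amount of smoothing makes the oracle estimator the only stationary point. No side constraint is needed, and curvature is never compared with concavity. Second, we prove a matching lower bound by constructing spurious local minimizers for every weight below the threshold by a fixed factor. The threshold depends neither on the covariance matrix nor on the law of the labels. Finally, when $\log p$ is small compared with every power of $n\lambda_1^2$, we show that near the threshold every spurious stationary point must contain long bands. The transition is then caused by the ordering of the features.

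Our construction selects one object from each of many groups and applies the second moment method. We borrow this device from the analysis of sparse regression codes [12]; see also [5]. The treatment of bounded stationary points follows [10,11]. To our knowledge, the threshold, the band construction and the argument excluding distant stationary points are new.

Section 2 states the results, Section 3 gives two examples, and Section 4 discusses limitations. The conditions and proofs are in the Appendices.

## 2. Stationary points of the structured sparse support vector machine

### 2.1. Setting

As in [4], we take the Huber constant $\delta=2$ and omit the intercept in the theory. Thus
$$\ell(t)=\begin{cases}0,&t>1,\\(1-t)^2/4,&-1<t\le1,\\-t,&t\le-1.\end{cases}$$
The constant $a$ is fixed, with $a>2$ for SCAD and $a>1$ for the MCP. Put $b=a\lambda_1$. Both penalties satisfy
$$\lambda_1(1-t/b)_+\le p'_{\lambda_1}(t)\le\lambda_1\mathbf 1\{t<b\},\qquad t\ge0. \tag{2}$$

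Let $L_n$ be the first term of (1), and let $F_n(\beta)=L_n(\beta)+\lambda_2\|D\beta\|^2$. Let $\beta^*$ minimize $\mathbb E\,\ell(yx^\top\beta)$, with support $\mathcal A$ of size $q$. The oracle estimator $\hat\beta$ minimizes $F_n$ over vectors supported on $\mathcal A$. We call $\beta$ *stationary* if
$$\nabla F_n(\beta)+z=0, \tag{3}$$
where $z_j=p'_{\lambda_1}(|\beta_j|)\operatorname{sign}(\beta_j)$ when $\beta_j\ne0$, and $|z_j|\le\lambda_1$ otherwise. Every local minimizer is stationary.

### 2.2. Algorithm

Without the intercept, the coordinate descent update of [4] can be written as
$$\beta_j\leftarrow c_j^{-1}\operatorname{soft}\{c_j\beta_j-\partial_jF_n(\beta),\ p'_{\lambda_1}(|\beta_j|)\},\qquad c_j=1+2\lambda_2(D^\top D)_{jj},$$
where $\operatorname{soft}(u,t)=(|u|-t)_+\operatorname{sign}(u)$. Its fixed points are exactly the solutions of (3). The results below therefore also describe where this algorithm can stop.

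### 2.3. Asymptotic properties

We write w.h.p. for "with probability tending to one", and define
$$\lambda_*=\frac{\log p}{16a^2n\lambda_1^2\log\log p}. \tag{4}$$

**Theorem 2.1.** *Assume Conditions A.1–A.3, fix $\eta>0$, and let $\lambda_2\ge(1+\eta)\lambda_*$. There is a constant $R$ such that w.h.p. every stationary point of $Q_n$ has $\|\beta\|\le R$. If Condition A.4 also holds, then w.h.p. $\hat\beta$ is the only stationary point of $Q_n$ in $\mathbb R^p$, and it is the global minimizer.*

**Theorem 2.2.** *Assume Conditions A.1–A.3, fix $\eta\in(0,1)$, and let $0\le\lambda_2\le(1-\eta)\lambda_*$. There are constants $c,C>0$ such that w.h.p. $Q_n$ has at least $\exp(cn\log\log p)$ strict local minimizers with the following properties.*

1. *The support is disjoint from $\mathcal A$ and has size of order $n$. It consists of intervals whose common length is of order $\log p/\log\log p$.*
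2. *Every non-zero coefficient lies in $(a\lambda_1,Ca\lambda_1]$.*
3. *The misclassification probability is $1/2+o(1)$, uniformly over these minimizers.*

The next result shows that long bands can be unavoidable.

**Proposition 2.3.** *Assume Conditions A.1–A.4 and $\log(n\lambda_1^2)/\log\log p\to\infty$. Fix $\vartheta,\varepsilon>0$, and let $\lambda_2\ge\vartheta\lambda_*$. Then w.h.p. every stationary point other than $\hat\beta$ has more than $n/(\log p)^\varepsilon$ non-zero coefficients lying in $O(n\log\log p/\log p)$ intervals, within which no two consecutive coefficients vanish.*

**Remark 2.1.** The constant in (4) has an informal explanation. Stationarity forces $2\lambda_2\|D\beta\|^2\le m/(8n)$, where $m$ margins lie in $(0,1)$. A band of coefficients above $b$ adds at least about $2b^2$ to $\|D\beta\|^2$, whatever its length. Hence there are at most about $K=m/(32n\lambda_2b^2)$ bands, with about $p^K$ possible locations. Bands of total length close to $m$ fit the $m$ margins with probability about $(\log p)^{-m/2}$. Equating $p^K$ with $(\log p)^{m/2}$ gives (4).

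## 3. Examples

In both examples $x\sim N(0,\Sigma)$ with $\Sigma=(0.5^{|i-j|})$, the design simulated in [4]. The labels follow a logistic or probit model with a fixed, non-zero, finitely supported coefficient vector. By Jensen's inequality, $\beta^*$ is a fixed positive multiple of that vector. We take $\lambda_1=n^{-1/10}$, so Condition A.4 holds when $\lambda_2=o(n^{-1/10})$.

**Example 3.1.** Let $\log p\sim n^{1/10}$. Then $\lambda_*\sim5n^{-7/10}/(8a^2\log n)$. The local oracle theorem of [4] applies both at $\lambda_2=0.99\lambda_*$ and at $\lambda_2=1.01\lambda_*$. At the first value there are w.h.p. at least $\exp(cn\log n)$ chance-level local minimizers. At the second, the oracle estimator is w.h.p. the only stationary point.

**Example 3.2.** Let $\log p\sim\exp(\sqrt{\log n})$ and $\lambda_2=\lambda_*/2$. By Proposition 2.3, the oracle estimator is w.h.p. the only stationary point with at most $n^{0.99}$ non-zero coefficients. Theorem 2.2 nevertheless gives $\exp(cn\sqrt{\log n})$ spurious local minimizers. Uniqueness among such sparse solutions therefore misses the transition.

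## 4. Discussion

In the Gaussian setting considered here, the local oracle property improves to uniqueness above (4) and does not improve to uniqueness below it. Since $\lambda_*\to0$, a spline term far too weak to make the criterion convex still removes every spurious stationary point.

The results are asymptotic. The proofs neglect terms of relative order $\log\log n/\log\log p$, so (4) is not a tuning rule for small samples. They do not cover polynomial $p$, non-Gaussian features or an intercept. Theorem 2.2 proves that spurious minimizers exist, but it does not show that an algorithm started from the $\ell_1$-penalized SVM reaches one.

## Appendices

## Appendix 1. Regularity conditions

Write $\Lambda=\log p$. The tuning parameters are deterministic.

**Condition A.1.** We have $x\sim N(0,\Sigma)$, and the eigenvalues of $\Sigma$ lie in a fixed compact subset of $(0,\infty)$. The probability $\Pr(y=1\mid x)$ depends only on $x_{\mathcal A}$. The Bayes error is at least a constant $\rho>0$.

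**Condition A.2.** $\log\Lambda/\log\log n\to\infty$.

**Condition A.3.** We have $q\ge1$, $qn^{-1/2}\Lambda\log n=o(\lambda_1)$ and $\lambda_1=o(\min_{j\in\mathcal A}|\beta_j^*|)$.

**Condition A.4.** $\lambda_2\|D\beta^*\|=o(\lambda_1)$.

**Remark A.1.** The rates in Condition A.3 are assumed in Theorem 2.1 of [4], and Condition A.4 is the bound used in display (A.8) there.

Below, $c,C$ denote positive constants that may change from line to line, and $n$ is large. Every linear rule errs with probability at least $\rho$. Gaussian anti-concentration therefore gives
$$\Pr(yx^\top v\le-c\|v\|)\ge\rho/2\quad\text{for all }v. \tag{A.1}$$
Since $\ell(t)\ge(-t)_+$ and $\ell(0)=1/4$, we get $\|\beta^*\|\le C$. Hence
$$q\lambda_1^2\to0,\qquad\Lambda^2\log^2n\le n\lambda_1^2\le n,\qquad\log n=\Lambda^{o(1)},\qquad\lambda_*\to0.$$
Some non-zero entry of $\beta^*$ is next to two consecutive zeros, so $\|D\beta^*\|\ge\min_{\mathcal A}|\beta^*_j|$. Thus Condition A.4 implies $\lambda_2\to0$.

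## Appendix 2. Some lemmas

Conditions A.1–A.3 are assumed throughout. For an $m\times k$ standard Gaussian matrix $\Gamma$, we use
$$\Pr(\|\Gamma\|>\sqrt m+\sqrt k+t)\le e^{-t^2/2},\qquad\Pr\{\sigma_{\min}(\Gamma)\le t\sqrt m\}\le\Big(\frac{emt}{m-k+1}\Big)^{m-k+1}. \tag{A.2}$$
The second bound requires $k\le m$. See [13, Section 5.3] and [7, Proposition A.3].

Let $X$ be the design matrix and $X_I$ its rows in $I$. For $h=1,2,4,\dots$ with $h<2p$, the *$h$-cells* are the sets $\{(i-1)h+1,\dots,ih\}\cap\{1,\dots,p\}$. An *$(h,k)$-set* is a union of $h$-cells that forms at most $k$ intervals. For each $k$, there are at most $p^{4k}$ pairs $(h,U)$ with $U$ an $(h,k)$-set. Let $W_h(U)$ be the space of vectors supported on $U$ and affine on each $h$-cell.

A cell with $h$ elements is *full*. Its *bump* $\phi$ equals $\sin^2\{\pi j/(h+1)\}$ at its $j$th element and zero outside the cell. Then $0\le\phi\le1$, $\|\phi\|^2\ge ch$ and $\|D\phi\|^2\le Ch^{-3}$. Put $d_0=n\log^3n$.

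**Lemma A.1.** *Fix $c_0>0$. W.h.p. the following hold for all $h,k$ and all $(h,k)$-sets $U$.*

*(a) For $v\in W_h(U)$, $\|Xv\|\le C\{n+\dim W_h(U)+k\Lambda\}^{1/2}\|v\|$.*

*(b) For all $v\in\mathbb R^p$ and $|I|\ge c_0n$,*
$$c\sqrt n\|v\|-C\sqrt\Lambda\|v\|_1\le\|X_Iv\|\le C\sqrt n\|v\|+C\sqrt\Lambda\|v\|_1.$$

*(c) Suppose that $k\Lambda\le n\log^2n$ and that $U$ consists of $N\ge d_0$ full cells. For every $w\in\mathbb R^n$, at least $7N/8$ of their bumps satisfy $|w^\top X\phi|\ge c\sqrt h\|w\|$.*

*(d) Suppose that $k\Lambda\le n/\log n$ and $\dim W_h(U)\le n/\log^2n$. Every $v\in W_h(U)$ has $y_ix_i^\top v\le-c\|v\|$ for at least $\rho n/4$ indices.*

**Proof.** For (a), use (A.2) with $t=4\sqrt{k\Lambda}$ and a union bound.

For (b), put $k=\lfloor n/\Lambda\rfloor$. There are at most $e^n$ supports of size $k$ and $2^n$ sets $I$. By (A.2), w.h.p. $c\sqrt n\|v\|\le\|X_Iv\|\le C\sqrt n\|v\|$ for all such $I$ and all $k$-sparse $v$. Split a general $v$ into groups of $k$ coordinates in decreasing order of magnitude. The norms of all groups after the first sum to at most $\|v\|_1/\sqrt k$, which gives (b).

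For (c), let $\Gamma$ have the $N$ rows $(X\phi)^\top/\sqrt h$. Its columns are independent Gaussian vectors with covariance between $cI$ and $CI$. For a fixed unit vector $w$, we can write $\Gamma w$ as an $N(0,cI)$ vector plus an independent vector. Condition on the latter. For small $c_1$, a binomial bound shows that at most $N/16$ coordinates have modulus below $2c_1$, except with probability $e^{-cN}$.

Also $\|\Gamma\|\le C\sqrt N$, except with probability $e^{-cN}$. Moving $w$ by a small constant then changes at most $N/16$ coordinates by more than $c_1$. A union bound over a net of size $C^n$ and over the $\exp\{O(n\log^2n)\}$ pairs $(h,U)$ proves (c).

For (d), the events in (A.1) with $v\in W_h(U)$ form a class of VC dimension at most $\dim W_h(U)+1$. By [1, Theorem 12.5], their empirical frequencies are uniformly within $\rho/4$ of their probabilities, except with probability $8(n+1)^{\dim W_h(U)+1}e^{-n\rho^2/512}$. There are $e^{o(n)}$ pairs $(h,U)$. ∎

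For a stationary point $\beta$, put $t_i=y_ix_i^\top\beta$, $w_i=-\ell'(t_i)\in[0,1]$ and $m=\#\{i:0<t_i<1\}$. Multiplying (3) by $\beta$ gives
$$V:=\frac1n\sum_iw_it_i=2\lambda_2\|D\beta\|^2+\sum_jp'_{\lambda_1}(|\beta_j|)|\beta_j|,\qquad0\le V\le\min\Big\{\frac m{8n},\frac{\|w\|}{\sqrt n}\Big\}. \tag{A.3}$$

**Lemma A.2.** *Assume Condition A.4 and fix $R>0$. W.h.p. $\hat\beta$ is stationary, and every stationary point with $\|\beta\|\le R$ equals $\hat\beta$.*

**Proof.** Split the coordinates at magnitude $b/2$. By (2) and (A.3), such a point has $\|\beta\|_1\le1/(4\lambda_1)+2R^2/b$. It therefore lies in
$$\mathcal K=\{\beta:\|\beta\|\le R',\ \|\beta\|_1\le R'/\lambda_1\}$$
for a constant $R'\ge\|\beta^*\|+1$.

Let $\psi(t)=(1-|t|)_+$. By symmetrization and contraction [14, Chapters 4–5],
$$\mathbb E\sup_{\beta\in\mathcal K}\Big|\frac1n\sum_i\psi(x_i^\top\beta)-\mathbb E\psi(x^\top\beta)\Big|\le\frac C{\lambda_1}\sqrt{\frac\Lambda n}\to0.$$
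Thus w.h.p. every $\beta\in\mathcal K$ has at least $c_0n$ margins in $(-1,1)$, where $\ell''=1/2$. Integrate along segments and use Lemma A.1(b). For $\beta,\beta'\in\mathcal K$ and $v=\beta-\beta'$, this gives
$$\{\nabla F_n(\beta)-\nabla F_n(\beta')\}^\top v\ge c\|v\|^2-C(\Lambda/n)\|v\|_1^2. \tag{A.4}$$

In particular, $F_n$ is strongly convex on the ball of radius $R'$ in $\mathbb R^{\mathcal A}$. Moreover,
$$\|\nabla_{\mathcal A}F_n(\beta^*)\|\le O_p(\sqrt{q/n})+8\lambda_2\|D\beta^*\|=o_p(\lambda_1).$$
So w.h.p. $\hat\beta$ exists and is unique, and $\|\hat\beta-\beta^*\|=o_p(\lambda_1)$. It follows that $\lambda_2\|D^\top D\hat\beta\|$ and $\|\nabla_{\mathcal A}L_n(\hat\beta)\|$ are $o_p(\lambda_1)$.

For $j\notin\mathcal A$, write $x_j=\gamma_j^\top x_{\mathcal A}+x_j'$, where $\|\gamma_j\|\le C$ and $x'_j$ is independent of $(x_{\mathcal A},y)$. The contribution of $x_j'$ to $\partial_jL_n(\hat\beta)$ is conditionally Gaussian with variance at most $C/n$. Hence $\|\nabla F_n(\hat\beta)\|_\infty=o_p(\lambda_1)$. Since $\min_{\mathcal A}|\hat\beta_j|/\lambda_1\to\infty$ in probability, $\hat\beta$ is stationary w.h.p.

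Now let $\beta\in\mathcal K$ be stationary, and put $v=\beta-\hat\beta$. If $j\in\mathcal A$ and $z_j\ne0$, then $|v_j|\ge|\hat\beta_j|-b$. Thus $\sum_{\mathcal A}|z_jv_j|=o_p(1)\|v\|^2$. Also
$$(\Lambda/n)\|v\|_1^2\le o(1)\|v\|^2+o(\lambda_1)\|v_{\mathcal A^c}\|_1.$$
From (3) and (A.4), uniformly in $\beta$,
$$c\|v\|^2+\sum_{j\notin\mathcal A}p'_{\lambda_1}(|v_j|)|v_j|\le o_p(\lambda_1)\|v_{\mathcal A^c}\|_1.$$
By (2), $ct^2/2+tp'_{\lambda_1}(t)\ge c'\lambda_1t$ for all $t\ge0$. Therefore $v=0$. ∎

We next describe an arbitrary stationary point. Fix $0<\varepsilon<1/20$, and put
$$S=\{j:|\beta_j|\ge(1-\varepsilon)b\},\qquad d=|S|,\qquad E=\|D\beta\|^2/b^2,\qquad n_1=n\Lambda^{-2\varepsilon}.$$
A *gap* is a maximal interval of $S^c$ lying between two elements of $S$. Let $\bar S$ be $S$ together with all gaps of length one, so that $|\bar S|\le2d$. Let $K$ be the number of intervals forming $\bar S$.

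Call $j$ *intermediate* if $\varepsilon b\le|\beta_j|<(1-\varepsilon)b$. By (2) and (A.3),
$$\|\beta_{S^c}\|_1\le C/\lambda_1,\qquad\|\beta_{S^c}\|\le C,\qquad\#\{j\text{ intermediate}\}\le C/\lambda_1^2\le Cn/\Lambda^2. \tag{A.5}$$

**Lemma A.3.** *Fix $\vartheta>0$ and let $\lambda_2\ge\vartheta\lambda_*$. W.h.p. every stationary point with $S\ne\emptyset$ satisfies the following.*

*(a) $E\le m\log\Lambda/(\vartheta\Lambda)$ and $K\le E/\{2(1-4\varepsilon)^2\}+Cn/\Lambda^2$.*

*(b) If $d\ge8d_0$, then $\|D\beta\|\le C(d_0/d)^2$.*

*(c) There are a scale $h_*$, an $(h_*,K)$-set $U$ with $|U|\le6d$ and $\dim W_{h_*}(U)\le5n_1$, and a vector $\bar\beta\in W_{h_*}(U)$ such that*
$$\|\beta-\bar\beta\|+n^{-1/2}\|X(\beta-\bar\beta)\|\le C+\Lambda^{-1/2+6\varepsilon}\|\beta\|. \tag{A.6}$$
*The last term can be omitted if $d\le n_1$.*

**Proof.** (a) The first bound follows from (A.3) and $\lambda_*b^2=\Lambda/(16n\log\Lambda)$. Take a gap of length at least two with no intermediate index. The second differences centred at its first and last elements both have modulus at least $(1-4\varepsilon)b$. Together with (A.5), this gives the second bound. In particular, $K\Lambda\le Cn\log n$.

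(b) Suppose that an $(h,K)$-set consists of $N\ge d_0$ full cells, at least half of which lie in $S$. We claim that
$$\|D\beta\|\le Ch^{-2}\sqrt{n/N}. \tag{A.7}$$
Apply Lemma A.1(c) to the vector $(y_iw_i)_i$. At least $3N/8$ of the cells inside $S$ satisfy its inequality. Add their bumps, with suitable signs, to obtain $v$ with
$$-v^\top\nabla L_n(\beta)\ge cN\sqrt h\,\|w\|/n\ge cN\sqrt{h/n}\,V.$$
A row of $D$ meets at most three cells, so $\|Dv\|\le C\sqrt Nh^{-3/2}$. Since $v$ is supported on $S$ and $\|v\|_\infty\le1$, (A.3) gives $|z^\top v|\le CV/b$. Hence (3) yields
$$cN\sqrt{h/n}\,V\le C\lambda_2\|D\beta\|\sqrt Nh^{-3/2}+CV/b.$$
The last term is absorbed on the left, because $1/b=o(\sqrt n)$. Now $V\ge2\lambda_2\|D\beta\|^2$ proves (A.7).

First apply (A.7) to $\bar S$ with $h=1$. This gives $Ed\le Cn/b^2$, which we use to count the gaps of length one.

Let $j<j'$ be successive non-intermediate gaps of length one in the same interval of $\bar S$. The first increment of $\beta$ on $[j,j']$ has modulus at least $(1-2\varepsilon)b$. The mean increment has modulus at most $\varepsilon b$. So the absolute second differences centred strictly between $j$ and $j'$ sum to at least $b/2$, and their squares sum to at least $b^2/\{4(j'-j)\}$.

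If there are $N'$ such pairs, the Cauchy–Schwarz inequality gives $E\ge N'^2/(8d)$. The number of gaps of length one is therefore at most
$$Cn/\Lambda^2+K+C\sqrt n/b=o(n).$$
Let $h$ be the largest power of two not exceeding $d/(4d_0)$. Then $\bar S$ contains at least $d/h-2K\ge d_0$ full cells, and all but $o(n)$ of them lie in $S$. A second application of (A.7) proves (b).

(c) Let $h_*$ be the smallest power of two with $d/h_*\le n_1$. Let $U$ be the union of the $h_*$-cells meeting $\bar S$. There are at most $2n_1+2K$ such cells, and $K=o(n_1)$. This gives the stated size and dimension bounds.

Let $\Pi_h$ be the orthogonal projection onto $W_h(U)$, and put $\bar\beta=\Pi_{h_*}\beta$. By (A.5) and Lemma A.1(b), the coordinates outside $U$ contribute at most $C$ to (A.6). If $d\le n_1$, then $h_*=1$ and we are done.

Suppose that $d>n_1$. On each cell, subtract the affine function through the first two entries and sum the second differences twice. This gives $\|(\Pi_1-\Pi_h)\beta\|\le h^2\|D\beta\|$. Write
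$$\Pi_1-\Pi_{h_*}=\sum_{h<h_*}(\Pi_h-\Pi_{2h}).$$
Since $\dim W_h(U)\le5n_1h_*/h$, Lemma A.1(a) bounds the remaining contribution to (A.6) by
$$C\|D\beta\|\sum_{h<h_*}h^2\big(\sqrt{h_*/h}+\sqrt{\log n}\big)\le C(d/n_1)^2\|D\beta\|\sqrt{\log n}.$$
We have $\|\beta\|\ge cb\sqrt d$. If $d<8d_0$, part (a) bounds the last display by $\Lambda^{-1/2+5\varepsilon+o(1)}\|\beta\|$. If $d\ge8d_0$, part (b) bounds it by $\Lambda^{4\varepsilon+o(1)}$, while $\|\beta\|\ge\Lambda$. Both cases give (A.6). ∎

**The band construction.** The last lemma is used for Theorem 2.2, so let $0\le\lambda_2\le(1-\eta)\lambda_*$. In this construction and in Appendix 4, the symbols $m,K,d$ have prescribed values. Fix an integer $k_0$ with $(1-\eta)(1+1/k_0)^4<1$, and set
$$m=\lfloor\rho n\rfloor,\qquad K=\Big\lceil\Big(1+\frac1{k_0}\Big)\frac{m\log\Lambda}{2\Lambda}\Big\rceil,\qquad L=\Big\lfloor\frac{m-m/\log n}K\Big\rfloor,\qquad d=KL.$$
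Then $L\asymp\Lambda/\log\Lambda$ and $m/\log n\le m-d\le2m/\log n$. Each band will be close to the plateau
$$\pi_j=\Big(1+\frac1{k_0}\Big)b\sum_{i=0}^{\min(j,L+1-j)-1}\Big(1-\frac i{k_0}\Big)_+,\qquad1\le j\le L.$$
Its entries lie between $(1+1/k_0)b$ and $Cb$. Extended by zeros, it has $\|D\pi\|^2=2(1+1/k_0)^3b^2$.

*Choice of observations.* Using auxiliary randomness, accept observation $i$ with probability $\min_{y}\Pr(y\mid x_i)/\Pr(y_i\mid x_i)$. The overall acceptance probability is at least $2\rho$. Given acceptance, $y_i$ is a fair sign independent of $x_i$.

Let $I$ consist of the first $m$ accepted indices. By the law of large numbers and Markov's inequality, w.h.p. $I$ exists and
$$\Big\|\sum_{i\in I}y_ix_{i,\mathcal A}\Big\|^2+\sum_{i=1}^n\|x_{i,\mathcal A}\|^2\le nq\log n. \tag{A.8}$$
From now on, condition on the labels, the active features and the auxiliary randomness, and assume (A.8).

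*Choice of features.* Join two features by an edge if $|\Sigma_{jj'}|>n^{-20}$. This graph has degrees at most $Cn^{40}$. A greedy choice gives at least $p/n^C$ intervals of length $L$, called *candidates*, with two properties:

- At least two coordinates separate each candidate from every other candidate and from each end of $\{1,\dots,p\}$.
- The candidates and $\mathcal A$ are pairwise at graph distance at least three.

Form $K$ groups of $M$ candidates each, with $\log M\sim\Lambda$. A *selection* $\sigma$ picks one candidate from each group.

For a selection, let $S$ be the union of the chosen candidates. Let $\Sigma_0$ be the block diagonal part of $\Sigma_{SS}$, with one block per candidate. Let $Z_\sigma$ be the $n\times d$ matrix with rows $y_ix_{i,S}^\top\Sigma_0^{-1/2}$. In the coordinates $\theta=\Sigma_0^{1/2}\beta_S$, the spline term is $\theta^\top P\theta/2$, where
$$P=2\lambda_2\Sigma_0^{-1/2}(D^\top D)_{SS}\Sigma_0^{-1/2}$$
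is block diagonal. Consider the quadratic
$$\|\mathbf 1-Z_I\theta\|^2/(4n)+\theta^\top P\theta/2. \tag{A.9}$$
Call a value $Z$ of $Z_\sigma$ *favourable* if (A.9) has a unique minimizer $\tilde\theta$, and the corresponding vector $\tilde\beta$, supported on $S$, satisfies the following.

- (F1) $b<\tilde\beta_j\le Cb$ on $S$, and the restriction $\tilde\beta^{(l)}$ to each band has $\|D\tilde\beta^{(l)}\|\le Cb$.
- (F2) The margins lie in $(-1,1)$ on $I$ and exceed $1$ outside $I$.
- (F3) $\|\nabla_{\mathcal A}L_n(\tilde\beta)\|\le C\sqrt{q/n}\,\log n$.

For $J\subset\{1,\dots,K\}$, let $Z^J$ denote the columns belonging to the bands in $J$.

**Lemma A.4.** *For each selection there is a function $f_\sigma(Z)\ge0$ that vanishes unless $Z$ is favourable and has all entries in $[-n,n]$. For a standard Gaussian $Z$, it satisfies the following, uniformly in $\sigma$ and in the conditioning.*

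*(a) $1-o(1)\le\mathbb Ef_\sigma\le1$.*

*(b) $\sup f_\sigma\le\exp\{(1+o(1))(m/2)\log\Lambda\}$.*

*(c) For fixed $\varepsilon>0$ and $|J|\le(1-\varepsilon)K$,*
$$\mathbb E\big[\{\mathbb E(f_\sigma\mid Z^J)\}^2\big]\le\exp(C|J|L\log\log n).$$

**Proof.** *Step 1: a planted law.* Put
$$\theta_0=\Sigma_0^{1/2}(\pi,\dots,\pi),\quad r=\|\theta_0\|\asymp b\sqrt n,\quad u=\frac{\theta_0}r,\quad e=\frac{\mathbf 1_m}{\sqrt m},\quad s=\frac1{\log^3n},\quad\tau^2=\frac{b^2}{L\log^2n}.$$
Each block of $u$ has squared norm of order $1/K$. Draw independently a standard Gaussian map $G:u^\perp\to e^\perp$, extended by $Gu=0$, and
$$\Delta\sim N\{0,\tau^2(I_d-uu^\top)\},\qquad\xi\sim N\{0,s^2(I_m-ee^\top)\}.$$
Define
$$H=G+(G\Delta+\xi)u^\top/r,\qquad\theta_1=\theta_0-\Delta,\qquad B=H^\top H/(2n)+P.$$
Then $H\theta_1=\xi$.

W.h.p. every block of $\Delta$ has squared norm at most $Cb^2/\log n$. Since $\lambda_2b^2K\le C$, this gives $\Delta^\top P\Delta=o(1)$. The choice of $k_0$ now implies, w.h.p.,
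$$\Theta:=\theta_1^\top B\theta_1=2\lambda_2K\|D\pi\|^2+o(1)<\frac m{8n}.$$
Let $t\in(0,1/2]$ solve $mt(1-t)=2n\Theta$, and take $t=1/2$ if there is no solution. Put $\omega_0=\sqrt m(1-t)/(2n)$, which is of order $n^{-1/2}$. Set
$$g=B\theta_1/\omega_0+s\zeta.$$
Given the earlier variables, $\zeta$ is centred Gaussian, with identity covariance on $\theta_1^\perp$ and an independent component of variance $n^{-2}$ along $\theta_1$.

Finally, set $Z_I=eg^\top+H$. Draw the other rows independently from $N\{u,I_d-(1-s^2)uu^\top\}$.

*Step 2: the planted matrix is favourable w.h.p.* Define $T(\alpha u+v)=(\alpha/s)\theta_1+v$ for $v\perp u$. Then $\Gamma=HT=G+\xi u^\top/s$ is a standard Gaussian map from $\mathbb R^d$ to $e^\perp$. By (A.2), w.h.p.
$$c\sqrt n/\log n\le\sigma_{\min}(\Gamma)\le\|\Gamma\|\le C\sqrt n,\qquad T^\top BT\succeq cI_d/\log^2n. \tag{A.10}$$
The conditional covariance of $T^\top\zeta$ is at most $2I_d$.

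The normal equations of (A.9) give
$$\tilde\theta=\omega B^{-1}g,\qquad\omega=\frac{\sqrt m-g^\top\tilde\theta}{2n}=\frac{\sqrt m}{2n+g^\top B^{-1}g}.$$
By the definition of $t$, we have $2n+\Theta/\omega_0^2=\sqrt m/\omega_0$. By (A.10),
$$g^\top B^{-1}g-\Theta/\omega_0^2=2s\zeta^\top\theta_1/\omega_0+s^2\zeta^\top B^{-1}\zeta=o_p(n).$$
Thus $\omega/\omega_0\to1$ in probability, and
$$\tilde\theta=(\omega/\omega_0)(\theta_1+T\chi),\qquad\chi=\omega_0s(T^\top BT)^{-1}T^\top\zeta.$$
The vector $\chi$ is conditionally centred Gaussian, with covariance at most $CI_d/(n\log^2n)$. Hence $T\chi=o_p(1)\theta_1+v$, where $v=(I_d-uu^\top)\chi$.

Gaussian maximal inequalities show that every block of $\Delta$ and of $v$ has norm $o_p(b)$, uniformly. Here we use $L/n=o(b^2)$. This proves (F1).

The margins on $I$ are
$$Z_I\tilde\theta=(1-2n\omega/\sqrt m)\mathbf 1+H\tilde\theta,\qquad H\tilde\theta=(\omega/\omega_0)(\xi+\Gamma\chi).$$
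The constant term is $t+o_p(1)$. The entries of $\xi$, and conditionally those of $\Gamma\chi$, are centred Gaussian with standard deviation at most $C/\log n$. So all margins on $I$ are $t+o_p(1)$, uniformly. Outside $I$, the margins are uniformly
$$\{1+o_p(1)\}r+O_p(\sqrt{\log n})(\|\Delta\|+\|v\|)=\{1+o_p(1)\}r.$$
Since $r\to\infty$, (F2) follows.

The weights $w_i$ vanish outside $I$. On $I$ they form the vector $(n\omega/\sqrt m)\mathbf 1-H\tilde\theta/2$. The construction is invariant under rotations of $e^\perp$, so the direction of $H\tilde\theta$ is uniform in that space. Its norm is at most $\sqrt n$ w.h.p. Now (A.8) and Markov's inequality give (F3).

We also need the following bound on the blocks of $g$, which holds w.h.p.:
$$\max_l\|g^{(l)}\|^2\le CL. \tag{A.11}$$
To check it, expand
$$B\theta_1=\frac{G^\top\xi}{2n}+\frac{u\,(G\Delta+\xi)^\top\xi}{2nr}+P\theta_1.$$
The entries of $G^\top\xi/\sqrt n$ and of $s\zeta$ are uniformly $o_p(1)$. We have $|(G\Delta+\xi)^\top\xi|\le Cnr$ w.h.p., so the second term contributes squared norm at most $Cn/K\le CL$ to each block of $g$. The third contributes at most $Cn\lambda_2^2b^2=o(L)$.

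*Step 3: density bounds.* Let $\mathcal G$ be the event on which all of the following hold:

- $Z$ is favourable, with entries in $[-n,n]$.
- (A.10) and (A.11) hold.
- Each block of $\Delta$ has norm at most $b$, and $\|Hu\|^2\le Cn$.
- $|(Zu)_i|\le2$ for $i\notin I$.

Its probability tends to one. Let $f_\sigma$ be the density of the measure $\Pr(Z\in\cdot\,,\ \mathcal G)$ with respect to the standard Gaussian law. This gives (a).

For non-empty $J$, the conditional covariance of $\zeta^J$ has determinant at least $n^{-2}$. On (A.11), the conditional density of $g^J$ relative to the standard Gaussian law is therefore at most
$$ns^{-|J|L}\exp(\|g^J\|^2/2)\le\exp(C|J|L\log\log n). \tag{A.12}$$
On $\mathcal G$, each row outside $I$ has relative density at most $C/s$.

The map $G$ is standard Gaussian. Given $G$, the vector $Hu$ is centred Gaussian on $e^\perp$, with covariance $(\tau^2GG^\top+s^2I)/r^2$. By (A.10), $G$ has $d-1$ singular values of size at least $c\sqrt n/\log n$. So on $\mathcal G$ the relative density of $H$ is at most
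$$\exp(Cn)\Big(\frac{r^2\log^2n}{\tau^2n}\Big)^{(d-1)/2}\Big(\frac rs\Big)^{m-d}\le\exp\Big\{\frac m2\log\Lambda+Cn\log\log n\Big\}.$$
We used $r^2/(\tau^2n)\asymp L\log^2n$ and $(m-d)\log(r/s)=O(n)$. Multiplying the three bounds and using Condition A.2 proves (b).

For (c), put $\alpha=\|u^J\|^2$. Then $\alpha\asymp|J|/K$ and $\alpha\le1-c$. Given $\Delta$, the rows of $H$ in an orthonormal basis of $e^\perp$ are independent $N(0,I_d+\Xi)$ vectors, where
$$\Xi=-\Big(1-\frac{\|\Delta\|^2+s^2}{r^2}\Big)uu^\top+\frac{\Delta u^\top+u\Delta^\top}r.$$
If the blocks of $\Delta$ have norm at most $b$, then $\|\Delta^J\|/r\le C\sqrt{\alpha/L}$. The restriction of $\Xi$ to $J$ then has rank at most two and norm at most $(1+o(1))\alpha$.

By direct integration, for symmetric $\Xi'$ with $\|\Xi'\|<1$, the density of $N(\mu,I+\Xi')$ relative to $N(0,I)$ has second moment
$$\det(I-\Xi'^2)^{-1/2}\exp\{\mu^\top(I-\Xi')^{-1}\mu\}.$$
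This is at most $\exp(C\alpha)$ for each row of $H^J$ and for each row of $Z^J$ outside $I$. Their product is at most $\exp(Cn\alpha)\le\exp(C|J|L)$. Average over $\Delta$ by Jensen's inequality, and multiply by the square of (A.12). This proves (c). ∎

## Appendix 3. Proofs of Theorem 2.1 and Proposition 2.3

**Proof of Theorem 2.1.** We use the notation of Lemma A.3, with $\vartheta=1+\eta$. Choose $\varepsilon$ so small that
$$\frac1{2(1+\eta)(1-4\varepsilon)^2}-\frac12+8\varepsilon<0. \tag{A.13}$$
Let $\beta$ be stationary with $\|\beta\|>R$, where $R$ is a large constant. By (A.5), $S\ne\emptyset$. We exclude two cases.

*Case 1: $E\le n\Lambda^{-1-\varepsilon}$.* Then $K\Lambda\le n/\log n$, so Lemma A.1(d) applies to $\bar\beta$. By (A.6) and Markov's inequality over the indices $i$, at least $\rho n/8$ margins of $\beta$ are below $-c\|\beta\|\le-1$. Therefore
$$V\le1/8-c\rho\|\beta\|/8<0,$$
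which contradicts (A.3).

*Case 2: $E>n\Lambda^{-1-\varepsilon}$.* Then
$$m\ge cn\Lambda^{-\varepsilon}/\log\Lambda,\qquad16\|\beta\|^2\ge\|D\beta\|^2\ge nb^2\Lambda^{-1-\varepsilon}\ge\Lambda^{1-\varepsilon}. \tag{A.14}$$
Lemma A.3(b) forces $d<8d_0$. So $h_*$ and $|U|$ are at most $n^2$, and $\dim W_{h_*}(U)=o(m)$. Let $I=\{i:0<t_i<1\}$. Since $\|X_I\beta\|\le\sqrt m$, (A.6) and (A.14) give
$$\|X_I\bar\beta\|\le\Lambda^{-1/2+7\varepsilon}\sqrt m\,\|\bar\beta\|,\qquad\bar\beta\ne0. \tag{A.15}$$

For fixed $I,h_*,U$, (A.2) bounds the probability that $W_{h_*}(U)$ contains such a vector by
$$\exp\{-(1/2-7\varepsilon-o(1))m\log\Lambda\}.$$
For fixed $m$, there are at most $\exp\{(\varepsilon+o(1))m\log\Lambda\}$ sets $I$. Each interval of $U$ has at most $pn^2$ possible positions and lengths. By Lemma A.3(a), the number of pairs $(h_*,U)$ is thus at most
$$\exp\Big\{\frac{(1+o(1))m\log\Lambda}{2(1+\eta)(1-4\varepsilon)^2}\Big\}.$$
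By (A.13), the product of these three bounds is at most $\exp(-cm\log\Lambda)$. Its sum over the values of $m$ allowed by (A.14) tends to zero.

Hence w.h.p. all stationary points have norm at most $R$. Under Condition A.4, Lemma A.2 shows that $\hat\beta$ is the only one.

It remains to see that $Q_n$ attains its minimum. The convex function $F_n$ grows along every ray outside the kernel of $D$. By Lemma A.1(d), applied to a single cell, it also grows along every ray in that kernel. So $F_n$ is coercive, and so is $Q_n\ge F_n$. A global minimizer therefore exists, and being stationary it equals $\hat\beta$. ∎

**Proof of Proposition 2.3.** Since $\varepsilon$ in Lemma A.3 is arbitrary, Lemmas A.2 and A.3(a) reduce the claim to excluding stationary points with $\|\beta\|>R$ and $d\le n_1$. Case 1 above is unchanged.

In Case 2, the last term of (A.6) is absent. By (A.14), the factor $\Lambda^{-1/2+7\varepsilon}$ in (A.15) can be replaced by $\Lambda/(n\lambda_1^2)^{1/2}$. Each triple $(I,h_*,U)$ then has probability at most $\exp\{-cm\log(n\lambda_1^2)\}$. There are $\exp\{O(m\log\Lambda)\}$ triples, so the union bound tends to zero. ∎

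## Appendix 4. Proof of Theorem 2.2

**Proof.** We use the band construction and condition as described after (A.8). Put
$$Y=M^{-K}\sum_\sigma f_\sigma(Z_\sigma).$$

*The second moment.* Take the distinct whitened columns that occur in two selections. Their rows are conditionally independent Gaussian vectors of dimension at most $2n$. By the choice of the candidates and (A.8), their means have norm at most $n^{-15}$. Their covariance is within $n^{-15}$ of the identity in operator norm. On matrices with entries in $[-n,n]$, their joint density is therefore $1+o(1)$ times the standard Gaussian density, uniformly. In particular, $\mathbb EY\to1$.

Set $\varepsilon=1/(5k_0)$. Lemma A.4(b) and the definition of $K$ give
$$\sup f_\sigma\le M^{(1-2\varepsilon)K}. \tag{A.16}$$
Suppose that $\sigma$ and $\sigma'$ agree exactly on $J$. Under the standard Gaussian law, $f_\sigma$ and $f_{\sigma'}$ are independent given $Z^J$. If $|J|\le(1-\varepsilon)K$, the Cauchy–Schwarz inequality and Lemma A.4(c) bound the expectation of their product by $M^{|J|/2}$, because $L\log\log n=o(\log M)$. For larger $J$, we use (A.16).

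The fraction of pairs that agree on $J$ is at most $M^{-|J|}$. Hence
$$\mathbb EY^2\le(1+o(1))\big\{(1+M^{-1/2})^K+2^KM^{-\varepsilon K}\big\}=1+o(1),$$
and $Y\to1$ in probability.

*The coordinates outside the support.* Fix $\sigma$ and condition also on a favourable value of $Z_\sigma$. By (F2), the restriction of $F_n$ to $S$ coincides with (A.9) near $\tilde\beta$. Thus $\nabla_SF_n(\tilde\beta)=0$.

By (F1), the gradient of $L_n$ on each band has norm at most $C\lambda_2b=o(\lambda_1)$. By (F3), its norm on $\mathcal A$ is also $o(\lambda_1)$. Moreover, $\lambda_2\|D^\top D\tilde\beta\|_\infty=o(\lambda_1)$.

For $j\notin S\cup\mathcal A$, regress $x_j$ on $x_{S\cup\mathcal A}$. The feature $j$ is adjacent in the graph to at most one of the $K$ bands and $\mathcal A$. Its regression vector is therefore within $n^{-10}$ of a bounded vector supported on just one of these sets. So the fitted part contributes $o(\lambda_1)$ to $\partial_jL_n(\tilde\beta)$.

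The residual is independent of everything on which we have conditioned. It contributes a centred Gaussian variable with variance at most $C/n$. It follows that
$$\max_{j\notin S}|\partial_jF_n(\tilde\beta)|\le\lambda_1/2, \tag{A.17}$$
except with conditional probability at most $2p\exp(-cn\lambda_1^2)=o(1)$.

The part of $Y$ coming from selections that violate (A.17) thus has expectation $o(1)$. W.h.p. the remaining selections contribute at least $1/2$ to $Y$. By (A.16), their number is at least
$$M^{2\varepsilon K}/2\ge\exp(cn\log\Lambda).$$

*Local minimality and classification error.* Take one of these selections and a small vector $v$. By (F1), the penalty on $S$ is locally constant. Convexity of $F_n$ and (A.17) give
$$Q_n(\tilde\beta+v)-Q_n(\tilde\beta)\ge\sum_{j\notin S}\{p_{\lambda_1}(|v_j|)-\lambda_1|v_j|/2\}.$$
The right side is positive if $v_{S^c}\ne0$. If $v\ne0$ is supported on $S$, the left side is positive because (A.9) is strictly convex. So $\tilde\beta$ is a strict local minimizer.

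Different selections give different supports, and properties 1 and 2 hold by construction. For a new observation, the covariance between $x^\top\tilde\beta/\|\tilde\beta\|$ and $x_{\mathcal A}$ has norm at most $n^{-15}$. Their joint Gaussian law is therefore within $o(1)$ of the product law in total variation. The label depends on $x$ only through $x_{\mathcal A}$, and $x^\top\tilde\beta$ is symmetric. Hence the misclassification probability is $1/2+o(1)$, uniformly. ∎
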